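# Finite Differences of Optimally Ordered Energy Levels for the Ginibre Ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complex Ginibre ensemble with entries of unit variance is considered as its dimension $N$ tends to infinity. Complex energy levels have no natural order, so their finite differences depend on a labelling. Let $M_k$ be the largest modulus of a $k$th difference, minimised over all cyclic orderings of the spectrum. It is proved that $M_1$ and $M_2$ are both asymptotic in probability to $\frac12\sqrt{\log N}$. For each fixed $k\ge3$, by contrast, $M_k$ lies between two positive constants with probability tending to one. A Gumbel law with explicit constants is derived for $M_2$, by showing that a three-level obstruction at the spectral edge determines it. The results are compared with bulk spacings and with independent uniformly distributed levels.

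## I. Introduction

The energy levels of a Hermitian random matrix are real, and their spacings are defined by sorting them. The levels of a matrix with independent standard complex Gaussian entries are complex. Their joint density is [1]

$$P(z_1,\dots,z_N)=\prod_{j=1}^N\frac1{\pi\, j!}\;\prod_{i<j}|z_i-z_j|^2\,\exp\Big(-\sum_j|z_j|^2\Big).\tag{1}$$

In electrostatic language they are $N$ repelling charges, which fill the disc of radius $\sqrt N$ with density $1/\pi$.

Duras [2] introduced for this ensemble the second member of the family

$$\Delta^1Z_i=Z_{i+1}-Z_i,\qquad \Delta^{k+1}Z_i=\Delta^kZ_{i+1}-\Delta^kZ_i.\tag{2}$$

He studied the distribution of $\Delta^2Z_1$ and read its maximum at the origin as a law of level homogenisation. The labels in Eq. (1) are exchangeable, however, so this second difference is typically as large as the whole spectrum. We ask how small the differences become when the labels are chosen as well as possible. Define

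$$M_k=\min\ \max_{i\in\mathbb Z/N}|\Delta^kZ_i|,\tag{3}$$

where the minimum is over all cyclic orderings of the levels. Clearly $M_{k+1}\le2M_k$. Every level needs two neighbours, so

$$M_2\ge D_N:=\max_z D(z),\qquad D(z)=\min_{a,b}|a-2z+b|,\tag{4}$$

where $z,a,b$ are distinct levels. We write "whp" for "with probability tending to one as $N\to\infty$".

**Theorem 1.** *Whp $M_2=D_N$. For every real $s$,*

$$\mathbb P\left(M_2\le\frac12\sqrt{\log N}+\frac{\frac34\log\log N+\log(\pi\sqrt2)+s}{\sqrt{\log N}}\right)\longrightarrow\exp(-e^{-s}).\tag{5}$$

**Theorem 2.** *There is an absolute constant $C$ such that, for every fixed $k\ge3$ and $\delta>0$, whp*

$$1-\delta\le M_k\le C\,2^k.\tag{6}$$

We also show that $M_1/\sqrt{\log N}\to\frac12$ in probability. Thus the third difference is the first that can be kept bounded. This is possible even though the spectrum has holes and outliers of unbounded size, and every level must be used exactly once.

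The closest random matrix results concern one or two levels. Rider [3] found the Gumbel law of the spectral radius. Lopatto and Otto [4] found the size of the largest bulk nearest-neighbour distance, and Moreillon [5] found its fluctuations. Meckes and Meckes [6] used a fixed spiral order to study the circular law.

The identity $M_2=D_N$ is a three-point analogue of the theorem that a random geometric graph becomes Hamiltonian as soon as its minimum degree is two [7]. From that subject we borrow the traversal of a spanning tree of cells. Tours with bounded acceleration are studied in Refs. [8,9], but there the vehicle moves freely between targets, whereas here every step must land on a new level. Our device for avoiding obstacles is adapted from Lipschitz percolation [10].

We first calculate the distribution of the obstruction (4), and then construct orderings for second and third differences. Finally, we compare them with first differences and with uncorrelated levels.

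## II. Correlation Functions and Cells

Put $R=\sqrt N$ and $L=\log N$. Positive constants $c,C$ may change from line to line.

### A. Correlation functions

The $n$-level correlation function is $\rho_n=\det[K(z_i,z_j)]$, where

$$K(z,w)=\frac1\pi e^{-(|z|^2+|w|^2)/2}\sum_{j<N}\frac{(z\bar w)^j}{j!}.\tag{7}$$

Write $\rho=\rho_1\le1/\pi$ and $\mu(B)=\int_B\rho$, and let $\#B$ be the number of levels in $B$. Fischer's determinant inequality gives

$$\rho_n(z_1,\dots,z_n)\le\rho_{n-1}(z_1,\dots,z_{n-1})\rho(z_n),\qquad \mathbb P(\#B\ge n)\le\frac{\mu(B)^n}{n!}.\tag{8}$$

We use three general facts.

* The count $\#B$ is a sum of independent Bernoulli variables whose means are the eigenvalues of $K$ restricted to $B$ [11].
* Conditioning on levels at $z_1,\dots,z_n$ and deleting them gives the Palm law $\mathbb P^{z_1,\dots,z_n}$. It is determinantal with a Hermitian projection kernel, and its correlation functions are $\rho_{n+m}/\rho_n$ [12].
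* All these laws are *negatively associated* [13]. That is, $\mathbb E\prod f_i\le\prod\mathbb Ef_i$ for bounded nonnegative functions of the configuration in disjoint regions, provided they are all increasing or all decreasing.

We have $\pi\rho(z)=\mathbb P(\mathrm{Poisson}(|z|^2)<N)=\mathbb P(\Gamma_N>|z|^2)$, where $\Gamma_N$ is a sum of $N$ independent unit exponentials. Chernoff's bound gives

$$\big|\pi\rho(z)-\mathbf 1_{|z|<R}\big|\le e^{-(|z|-R)^2}.\tag{9}$$

Define the *height* $h(z)=(|z|^2-N)/(2R)$, so that the area element is $R\,dh\,d\theta$. By Eq. (9), $\mu\{h>L\}=O(N^{-10})$. Cramér's moderate deviation theorem [14] gives, uniformly for $0\le h\le L$,

$$\rho\asymp\frac{e^{-2h^2}}{1+h},\qquad\text{and}\qquad\rho\sim\frac{e^{-2h^2}}{(2\pi)^{3/2}h}\quad\text{when }h\to\infty.\tag{10}$$

If a fixed number of points have heights in $[0,L]$ and mutual distances at least $L^2$, then

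$$\rho_n(z_1,\dots,z_n)=(1+o(1))\prod_i\rho(z_i).\tag{11}$$

Indeed, for two such points the moduli of the terms in Eq. (7) increase, and their angular separation is $\theta\ge cL^2/R$. Summation by parts and Stirling's formula give

$$|K(z,w)|\le\frac{C}{R\theta}\,e^{-h(z)^2-h(w)^2}\le\frac CL\sqrt{\rho(z)\rho(w)}.$$

### B. Cells

Tile the plane by squares of side $\ell$, called *cells*. Cells sharing a side or a corner are adjacent. A cell is *interior* if it meets the disc $\mathbb D=\{|z|\le R-2\ell\}$. An interior cell is *good* if it contains at least 30 levels, and *bad* otherwise.

**Lemma 1.** *If $\ell$ exceeds an absolute constant, an interior cell is bad with probability at most $e^{-c\ell^4}$.*

*Proof.* Let $B$ be the disc of radius $\varrho=\ell/4$ at the centre of the cell. The kernel with $N=\infty$, restricted to any disc of this radius, has eigenvalues $\mathbb P(\mathrm{Poisson}(\varrho^2)\ge j)$, $j\ge1$ [11]. On $B$ it exceeds $K$ by a positive operator, whose trace is at most $\varrho^2e^{-\ell^2}$ by Eq. (9). Hence $K$ restricted to $B$ has $m=\lfloor\varrho^2/4\rfloor$ eigenvalues that are at least $1-2e^{-\varrho^2/4}$. If the cell is bad, at least half of the corresponding Bernoulli variables vanish. This has probability at most $2^m(2e^{-\varrho^2/4})^{m/2}$. ∎

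Let $\mathcal G$ be a connected set of good cells. A *flight* is a sequence of at least six distinct levels whose first three terms lie in one cell of $\mathcal G$ and whose last three terms lie in one cell of $\mathcal G$.

**Lemma 2.** *Suppose that some disjoint flights together use at most 10 levels from each cell of $\mathcal G$. Assign the levels lying in cells of $\mathcal G$ to their own cells, and assign every other level outside the flights to some cell of $\mathcal G$. Then there is a cyclic ordering of all levels with the following property. Each block of at most four consecutive terms either lies within a flight, possibly reversed, or has its successive terms assigned to equal or adjacent cells.*

*Proof.* Regard each flight as an edge between its end cells, and take a spanning tree of $\mathcal G$. Include a tree edge once if an odd number of flights join its two sides, and twice otherwise. The resulting multigraph is connected and has even degrees, so it has an Euler circuit.

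Follow the circuit. On a flight edge, write down the flight. On entering a cell along a tree edge, write one unused level of that cell which is on no flight. This happens at most 16 times per cell. At the last visit to a cell, also write all remaining levels assigned to it that are on no flight. ∎

## III. Second Difference Distribution

Set $V=N^{1/4}L^{-1/4}$ and

$$h_N=\frac{\sqrt L}2-\frac{\log L+\frac12\log2\pi}{2\sqrt L},\qquad g_N=\frac{\sqrt L}4-\frac{\frac74\log L+\log(2\pi^{3/2})}{2\sqrt L}.\tag{12}$$

The first quantity is the centring of the spectral radius in Ref. [3]. The threshold in Eq. (5) is

$$r=r(s)=2(h_N-g_N)+s/\sqrt L.\tag{13}$$

Give each level the coordinate $x(z)=2\sqrt L\,(h(z)-h_N)$. By Eq. (10), the intensity of these coordinates is

$$\begin{cases}(1+o(1))e^{-x}&\text{for bounded }x,\\ O(e^{-x})&\text{for }0.24\sqrt L\le h\le h_N,\\ O(e^{-x/2})&\text{for }h_N\le h\le L.\end{cases}\tag{14}$$

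### A. Pairs of neighbours

Call $\{a,b\}$ an *$r$-pair* for $z$ if $|a-2z+b|\le r$. Call a pair *regular* for $z$ if

$$h(a),h(b)\in[0.24\sqrt L,\,0.26\sqrt L],\qquad |a-z|,|b-z|\in[N^{1/5},N^{1/4}].\tag{15}$$

For bounded $x=x(z)$ and fixed $s$, we calculate the mass of $r$-pairs,

$$\Lambda=\frac12\iint_{|a-2z+b|\le r}\rho(a)\rho(b)\,d^2a\,d^2b.$$

Rotate so that $z>0$, and put $g=h(z)-r/2=g_N+(x-s)/(2\sqrt L)$. Write

$$a,b=\zeta\pm d,\qquad \zeta=z-\tfrac r2+\xi+\mathrm i\eta,\qquad d=(d_1+\mathrm id_2)\,\zeta/|\zeta|.$$

The Jacobian is 4, and the constraint becomes $\xi^2+\eta^2\le r\xi$. Moreover,

$$h(\zeta\pm d)=h(\zeta)+\frac{|d|^2}{2R}\pm\frac{|\zeta|}Rd_1,\qquad h(\zeta)=g+\xi+O(L/R).$$

Pairs with a height above $L$ contribute $o(1)$. The others satisfy $|d_1|\le L$ and $|d|^2\le2RL$, so they occupy volume at most $N^{1/4+o(1)}$. Their two heights sum to at least $(\frac12-o(1))\sqrt L$. If either height is outside the interval in Eq. (15), then $2h(a)_+^2+2h(b)_+^2\ge(\frac14+c)L$. Such pairs therefore also contribute $o(1)$.

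On the remaining region, Eq. (10) bounds the integrand by a constant times

$$\frac1{8\pi^3g^2}\exp\Big(-4g^2-8g\xi-4d_1^2-\frac{4gd_2^2}R\Big).$$

The integrand is asymptotic to this expression when $g\xi$, $d_1$ and $d_2/V$ are bounded. Since $8g/r\to4$, dominated convergence gives

$$\Lambda\sim2\cdot\frac{e^{-4g^2}}{8\pi^3g^2}\cdot\frac{\sqrt\pi}{16g}\cdot\frac{\sqrt\pi}2\cdot\sqrt{\frac{\pi R}{4g}}=\frac{\sqrt R\,e^{-4g^2}}{256\,\pi^{3/2}g^{7/2}}\sim e^{s-x}.\tag{16}$$

The same domination shows that $d_2$ is spread over the scale $V$. Hence irregular $r$-pairs have mass $o(1)$. So do the $r$-pairs with a point in any prescribed disc of radius $L^2$.

### B. Poisson limit

Fix $A>0$. Take points $z_1,\dots,z_n$ with $|x(z_i)|\le A$ and mutual distances at least $N^{0.4}$. Let $S$ be their total number of regular $r$-pairs under $\mathbb P^{z_1,\dots,z_n}$. The $j$th factorial moment of $S$ has three kinds of terms.

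1. Disjoint pairs whose $2j$ points are mutually at least $L^2$ apart contribute $(\sum_ie^{s-x(z_i)})^j+o(1)$, by Eqs. (11) and (16).
2. Other disjoint pairs contribute $o(1)$, by Eq. (8) and the last remark of Sec. III A.
3. Overlapping pairs contribute $o(1)$. To see this, integrate along a spanning forest of the graph formed by the pairs. The first edge of each component costs $O(1)$. Each further point lies at height at least $0.24\sqrt L$ in a prescribed disc of radius $r$, and costs $O(N^{-0.11})$.

Consequently $\mathbb P^{z_1,\dots,z_n}(S=0)=\prod_i\exp(-e^{s-x(z_i)})+o(1)$, uniformly.

Let $Y$ count the levels with $|x|\le A$ that have no regular $r$-pair. In its factorial moments, tuples with two points closer than $N^{0.4}$ contribute $o(1)$, by Eq. (8) and rotation invariance. By Eqs. (11) and (14), the $n$th factorial moment therefore tends to $I_A(s)^n$, where

$$I_A(s)=\int_{-A}^Ae^{-x}\exp(-e^{s-x})\,dx.$$

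Thus $Y$ is asymptotically Poisson. A first moment bound shows that whp no level with $|x|\le A$ has an irregular $r$-pair. Put $D^A=\max\{D(z):|x(z)|\le A\}$, with $\max\emptyset=0$. We obtain

$$\mathbb P(D^A\le r(s))\to e^{-I_A(s)},\qquad\lim_{A\to\infty}I_A(s)=e^{-s}.\tag{17}$$

Also $I_A(s)\to0$ as $s\to\infty$. Hence, for fixed $A$, whp $D(z)$ is attained at a regular pair for every level with $|x(z)|\le A$.

## IV. Optimal Ordering for Second Differences

We prove that, for every fixed $s$,

$$\lim_{A\to\infty}\ \liminf_{N\to\infty}\ \mathbb P\big(M_2\le\max(D^A,r(s))\big)=1.\tag{18}$$

Take $\ell=L^{1/3}$. By Lemma 1, whp all interior cells are good, and we take them as $\mathcal G$. Call a level *high* if $\alpha:=h/\sqrt L\ge0.24$. We will put every high level on a flight.

### A. Supply of neighbours

A pair is *admissible* for a high level $z$ of height $h$ if

$$0<h(a),h(b)\le h/2+0.02\sqrt L,\qquad|a-z|,|b-z|\le N^{1/4}.\tag{19}$$

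Regular pairs are admissible when $|x(z)|\le A$.

Suppose that $0.24\sqrt L\le h\le h_N$. Rotate so that $z>0$, and put $g=\max(h-r/2,\,2)$. For integers $V/2\le j\le V$ and $0\le m\le\sqrt L$, define the boxes

$$U_{jm}=\{R+g+\xi/\sqrt L+\mathrm i\eta:\ m\le\xi<m+1,\ j\le\eta<j+1\},$$

$$U'_{jm}=\{R+g+\xi/\sqrt L-\mathrm i\eta:\ 2-m\le\xi<3-m,\ j\le\eta<j+1\}.$$

Any $a\in U_{jm}$ and $b\in U'_{jm}$ form an admissible pair. It is an $r$-pair, because $r'=2(h-g)$ lies in $[0.47\sqrt L,r]$ and

$$|a-2z+b|^2\le(r'-2/\sqrt L)^2+1+o(1)\le r'^2.$$

The heights in the two boxes are $g\pm m/\sqrt L+O(L^{-1/2})$. By Eq. (10), $\mu(U_{jm})\mu(U'_{jm})\ge cL^{-2}e^{-4g^2}$, and each factor is $o(1)$. For nonnegative integers $n,n'$ we have

$$\mathbf 1_{n,n'\ge1}\ge nn'-n(n-1)n'-nn'(n'-1).$$

By Eqs. (8) and (11), both boxes are therefore occupied with $\mathbb P^z$-probability at least $cL^{-2}e^{-4g^2}$.

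Let $X$ count the indices $(j,m)$ for which this happens. Negative association, applied to $\mathbb E^ze^{-X}$, yields

$$\mathbb P^z(X\le c\lambda)\le e^{-c\lambda},\qquad\lambda=N^{1/4}L^{-7/4}e^{-4g^2}=N^{1/4-4(\alpha-1/4)_+^2+o(1)}.\tag{20}$$

We may now assume the following four properties, at a cost that vanishes in the iterated limit (18).

**(i)** *Every level with $0.24\le\alpha\le0.495$ has at least $c\lambda$ admissible $r$-pairs, taken from different boxes.* Here $\lambda\ge N^{0.009}$, so Eq. (20) and a first moment bound suffice.

**(ii)** *At most $N^{0.01}$ levels have $\alpha>0.495$, and their mutual distances exceed $N^{0.4}$.* Their expected number is $o(N^{0.01})$, and the expected number of close pairs is $O(N^{-0.08})$.

**(iii)** *No level has $x>A$. Every level with $\alpha>0.495$ has an admissible pair with $|a-2z+b|\le\max(D^A,r)$.* The first assertion follows from Eq. (14). Section III covers $|x|\le A$. For $x<-A$ and $\alpha>0.495$ we have $\lambda\ge c_se^{|x|/2}$. By Eqs. (14) and (20), the expected number of failures is at most $C\int_A^\infty e^y\exp(-c_se^{y/2})\,dy$, which tends to zero as $A\to\infty$.

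**(iv)** *Uniformly for $0.24\le\alpha\le0.495$, each sector of angle $N^{-1/4}$ contains at most $N^{o(1)}B_\alpha$ levels of height at least $\alpha\sqrt L$, where $B_\alpha=1+N^{1/4-2\alpha^2}$.* Apply Eq. (8) with $n=\lceil L(1+N^{1/4}e^{-2h^2})\rceil$ to integer heights $h$ and a fixed covering by sectors.

### B. Flights

Put $T=2\lceil V\rceil$ and $\kappa=\sqrt L/10$. Define $p(0)=q(0)=0$ and

$$p(t+1)-p(t)=(1-t/T)_+,\qquad q(t+1)-q(t)=\min(t,T-t)_+.$$

For $2\le t\le T$ we have $t/2\le p(t)\le t$, $q(t)\asymp t^2$ and $\kappa\le\kappa q(t)\le(0.1+o(1))R$.

Let $z>0$ be high, let $\{a,b\}$ be admissible, and let $|w+\kappa|\le\kappa/10$. Set

$$y_t=z+p(t)(a-z)+q(t)w,\qquad0\le t\le T+2.\tag{21}$$

Then $y_0=z$, $y_1=a$ and $y_T=y_{T+1}=y_{T+2}$.

We use the identity $h(z+d)=h(z)+(z/R)\operatorname{Re}d+|d|^2/(2R)$. With Eq. (19) it gives

$$-h-1\le(z/R)\operatorname{Re}(a-z)\le-h/2+0.02\sqrt L<0.$$

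For $2\le t\le T$ we have $p(t)\ge2-1/T$, and hence

$$h(y_t)\le0.4\kappa+o(1)-0.9\kappa q(t)+t^2+0.13\kappa q(t)\le-0.3\kappa q(t).$$

The same identity gives $h(y_t)\ge-C\kappa t^2$. Thus

$$-h(y_t)\asymp\kappa t^2,\qquad|y_t-z|\le CtN^{1/4}L^{1/4}.\tag{22}$$

Since $\kappa\gg\ell$, the cells containing $y_2,\dots,y_T$ are interior. They are distinct, because $\operatorname{Re}y_t$ falls by at least $0.9\kappa$ per step.

Define $y'_t$ in the same way from $b$, with the same $w$. In the sequence

$$y'_{T+2},\dots,y'_2,\ b,\ z,\ a,\ y_2,\dots,y_{T+2},$$

replace the points $y_t,y'_t$ with $t\ge2$ by distinct levels in their cells. This gives a flight with *centre* $z$, which uses at most six levels per cell. Its central second difference is $a-2z+b$. All its other second differences have modulus at most $N^{1/4}/T+|w|+O(\ell)\le0.12\sqrt L$.

### C. Disjointness

Treat the high levels in order of decreasing height, skipping any that is already on a flight. We choose each new flight to avoid all levels and interior cells used before.

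Let $z$ be the current level, and let $\nu_t$ be the number of earlier centres within distance $tN^{1/4}L$ of it. At most $3\nu_1$ of the disjoint admissible pairs of $z$ contain a used level.

Suppose that the cell of $y_t$ or $y_t'$ was used by an earlier flight at time $t'$. By Eq. (22), $t'\le Ct$, and that flight is counted by $\nu_t$. So at time $t$ we need only avoid a set of at most $Ct\nu_t$ cells, which is independent of the pair and of $w$.

Choose $w$ uniformly in its disc. For a given pair, $y_t$ lies in a given cell with probability at most $C\ell^2/(\kappa t^2)^2\le t^{-4}$, and likewise for $y'_t$.

If $\alpha>0.495$, use the pair from (iii). By (ii), $\nu_t=0$ for $t\le N^{0.1}$, and always $\nu_t\le N^{0.01}$. The pair is therefore unused, and the collision probability is at most $CN^{0.01}\sum_{t>N^{0.1}}t^{-3}=o(1)$.

If $\alpha\le0.495$, then (iv) gives $\nu_t\le tN^{o(1)}B_\alpha$. In this range

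$$\tfrac14-4(\alpha-\tfrac14)_+^2\ge0.0099,\qquad2\alpha^2-4(\alpha-\tfrac14)_+^2\ge\alpha^2>0.05.$$

Hence (i) leaves $n\ge N^{0.009}B_\alpha$ unused pairs. Choose one uniformly, independently of $w$. By Eq. (21), $y_t$ can reach a given cell only if $a$ lies in a certain disc of radius $C\kappa t$. That disc meets at most $CtL$ boxes. The same holds for $y'_t$ and $b$. The collision probability is at most

$$C\sum_{t=2}^Tt\nu_t\cdot t^{-4}\cdot\frac{tL}n\le\frac{N^{o(1)}B_\alpha}n=o(1).$$

In both cases a choice without collisions exists.

### D. The limit law

Assign each remaining level outside $\mathcal G$ to the cell containing its radial projection on $\partial\mathbb D$, and apply Lemma 2. Three consecutive terms that are not within a flight lie within $O(\ell)$ of a segment of length $0.24\sqrt L$. Their second difference has modulus at most $0.48\sqrt L+O(\ell)<r$. This proves Eq. (18).

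Since $D^A\le D_N\le M_2$, Eqs. (17) and (18) give Eq. (5). On the event in Eq. (18), $D^A>r(s)$ forces $M_2=D_N$. Hence

$$\limsup_{N\to\infty}\mathbb P(M_2\ne D_N)\le\exp(-e^{-s})$$

for every $s$. Letting $s\to-\infty$ completes the proof of Theorem 1. ∎

## V. Third and Higher Differences

The lower bound is a first moment calculation. The expected number of labellings with $|\Delta^kZ_i|\le\gamma$ for $1\le i\le N-k$ is the integral of $\rho_N$ over that set. Use Eq. (8), and integrate out $z_N,\dots,z_{k+1}$, each over a disc of radius $\gamma$. This gives

$$\mathbb P(M_k\le\gamma)\le N^k\gamma^{2(N-k)},\tag{23}$$

which tends to zero for $\gamma<1$.

For the upper bound it suffices to take $k=3$. Now $\ell$ is a large *fixed* integer, so bad cells cannot be ruled out. In this section lengths are measured in units of $\ell$, and cells are identified with their centres $x\in\mathbb Z^2$. The constants $c,C$ do not depend on $\ell$. Put

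$$R'=R/\ell,\qquad T_0=\ell,\qquad T_j=T_{j-1}^{100},\qquad W_j=T_j^4.$$

We use Lemma 1 only in the weaker form that a cell is bad with probability at most $\varepsilon=e^{-c\ell^2}$.

### A. Corridors

Fix a cell $x$ and a scale $j\ge1$, and write $T=T_j$. The even function

$$\varphi(t)=T^2\big[1-(1-t^2/T^2)_+^3\big]$$

is constant for $t\ge T$ and satisfies $|\Delta^3\varphi|\le C/T$. On $[0,T]$ it satisfies $t^2\le\varphi(t)\le3t^2$, and its increments between consecutive integers are at least $1/T$.

Take $v$ with $2T\le|v|\le3T$, making an angle at most $\pi/4$ with $-x$. For $x=0$ any direction is allowed. Let $\psi_v(t,u)$ be the cell containing

$$x+v\varphi(t)+2\mathrm iu\,v/|v|,\qquad1\le t\le T,\quad0\le u\le t,\tag{24}$$

where $t,u$ are integers. These points are at least 2 apart, so $\psi_v$ is injective. Its image is a *corridor*, and it lies within distance $W_j$ of $x$.

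We can fix $n_j=\lceil T^{3/2}\rceil$ corridors of $x$ at mutual distances greater than $4W_{j-1}$. Indeed, the corridors of $v$ and $v'$ are too close only if

$$|v\varphi(t)-v'\varphi(t')|\le2t+2t'+5W_{j-1}$$

for some $t,t'$. This forces $t'\le Ct$. A chosen $v'$ therefore excludes a set of $v$ of area at most

$$C\sum_{t\le T}t\,(t+W_{j-1})^2t^{-4}\le CT^{0.08}.$$

The available area exceeds $T^2$, so a greedy choice succeeds. These corridors are deterministic.

If $W_j\le R'/4$ and $|x|\le R'+T_{j-1}$, then all corridor cells are interior. This is clear for $|x|\le R'/2$. Otherwise write the point (24) as $x+d$. Then $2T\le|d|\le|x|/2$, and $d$ makes an angle at most $\pi/3$ with $-x$. Hence $|x+d|\le|x|-|d|/4<R'-2$.

### B. Exceptional cells

An *animal* is a nonempty connected set of bad cells. An animal with $m$ cells has scale $0$ if $m<T_0$, and scale $j\ge1$ if $T_{j-1}\le m<T_j$.

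We recursively define sets $E_j^+$ and $E_j^-$, which record an excess and a shortage of levels. They are kept separate so that negative association applies. Put $E_j=E_j^+\cup E_j^-$, and let $O_i^\pm$ be the set of cells within distance $W_{i+1}$ of $E_i^\pm$.

A *walk* is a sequence in the $(t,u)$ lattice that starts at $(0,0)$ and changes each coordinate by at most one per step. A corridor of scale $j$ is *$\pm$-obstructed* if, for some $i\le j-2$ and some $n$, an $n$-step walk visits more than $2^{-i}n/24$ distinct sites of $\psi_v^{-1}(O_i^\pm)$.

Let $E_0^-$ consist of the cells within $2W_0$ of a bad cell. Let $E_0^+$ consist of the occupied cells with $|x|\ge R'+2$. For $j\ge1$, put $x$ in $E_j^\pm$ if one of the following conditions with that sign holds.

* **(a−)** The cell $x$ is within $2W_j$ of an animal of scale $j$.
* **(a+)** The cell $x$ is occupied and $|x|\ge R'+T_{j-1}$, or some cell within $2W_j$ of $x$ contains more than $T_{j-1}^2$ levels.
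* **(b±)** More than $T_{j-1}^9$ cells of $E_{j-1}^\pm$ lie within $2W_j$ of $x$.
* **(c±)** At least a third of the $n_j$ corridors of $x$ are $\pm$-obstructed.

By induction, the event $x\in E_j^+$ is increasing and the event $x\in E_j^-$ is decreasing. Both depend only on cells within $3W_j$ of $x$. Membership of $O_i^\pm$ therefore has dependence radius at most $2W_{i+1}$.

**Lemma 3.** *If $\ell$ is large enough, then $\mathbb P(x\in E_j^\pm)\le T_{j+1}^{-30}=T_j^{-3000}$ for all $x$ and $j$.*

*Proof.* The case $j=0$ follows from Lemma 1 and Eq. (9). Let $j\ge1$, and assume the bound at lower scales.

There are at most $C^m$ connected sets of $m$ cells through a given cell. Each is an animal with probability at most $\varepsilon^m$. Thus (a−) has probability at most $CW_j^2(C\varepsilon)^{T_{j-1}}$. By Eqs. (8) and (9), (a+) has probability at most $CW_j^2e^{-cT_{j-1}^2}$.

Under (b±), one can select 1000 of the cells at mutual distances greater than $6W_{j-1}$, since $T_{j-1}^9/W_{j-1}^2=T_{j-1}$ is large. By negative association, the probability is at most $(CW_j^2T_j^{-30})^{1000}\le T_j^{-20000}$.

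For (c±), consider one corridor and one $i\le j-2$. Suppose that an $n$-step walk obstructs it. Among the offending sites, greedily choose $m\ge1$ whose cells are more than $4W_{i+1}$ apart. Since $\psi_v$ is injective, we can achieve $n\le Bm$ with $B=C2^iW_{i+1}^2$. In order of visit, these sites form a sequence of total sup-norm length at most $Bm$, measured from the origin. The number of such sequences is at most

$$e^m\Big(\sum_{y\in\mathbb Z^2}e^{-|y|_\infty/B}\Big)^m\le(CB^2)^m.$$

Each is mapped into $O_i^\pm$ with probability at most $(CW_{i+1}^2T_{i+1}^{-30})^m$. Hence the corridor is $\pm$-obstructed with probability at most

$$\sum_{i\ge0}\sum_{m\ge1}\big(C4^iT_{i+1}^{-6}\big)^m\le\frac1{100}.$$

For different corridors of $x$, these events depend on disjoint sets of cells. So (c±) has probability at most $2^{n_j}100^{-n_j/3}\le2^{-n_j}$. Adding the estimates proves the lemma. ∎

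The next lemma uses the reachable-set construction of Ref. [10].

**Lemma 4.** *Suppose that a corridor of scale $j$ is unobstructed for both signs. Then there are integers $u_0=0,u_1,\dots,u_{T_j}$ with $0\le u_t\le t$ and $|u_{t+1}-u_t|\le1$, such that no cell $\psi_v(t,u_t)$, $t\ge1$, lies in any $O_i^\pm$ with $i\le j-2$.*

*Proof.* Let $F$ be the preimage under $\psi_v$ of the union of these sets. An $n$-step walk visits at most $n/6$ sites of $F$.

Call a site *reachable* if it can be reached from the half-plane $u<0$ by upward moves $(0,1)$ that end in $F$ and arbitrary downward moves $(\pm1,-1)$. Let $(t,u)$ be reachable, with $u\ge0$. A shortest route to it is self-avoiding. If the route has $n_+$ upward and $n_-$ downward moves, then $n_+-n_-\ge u+1$.

Walk from the origin to $(t,u)$ and then backwards along this route. This takes at most $|t|+2n_+$ steps and visits at least $n_+$ sites of $F$. Hence $u+1\le n_+\le|t|/4$.

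Let $u_t$ be the least $u$ for which $(t,u)$ is not reachable. Then $0\le u_t\le|t|/4$. The downward moves give $u_{t\pm1}\ge u_t-1$, and the upward move gives $(t,u_t)\notin F$. ∎

### C. Construction of the ordering

Let $J$ be the largest scale with $W_J\le R'/4$. Since $T_{J+1}^4>R'/4$, Lemma 3 and Eq. (9) show that whp every occupied cell has $|x|\le3R'$, and no cell with $|x|\le3R'$ belongs to $E_J$. Assume this. There is then no animal of scale $J$. There is none of higher scale either, since it would contain one of scale $J$.

An animal with $m$ cells *shades* all cells within distance $3m$ of it. In particular, bad cells are shaded. Let $\mathcal G$ be the union of those components of good cells that contain an unshaded cell.

We check that $\mathcal G$ is connected. A maximal animal with $m$ cells lies in a closed disc of radius $2m$ that meets only shaded cells. Removing this disc leaves $\mathbb D$ connected. So no maximal animal separates, in $\mathbb D$, two points of unshaded cells. The Phragmén–Brouwer property of the disc [15] states that if none of finitely many disjoint closed sets separates two points, then neither does their union. The two points are therefore joined by a path in $\mathbb D$ that meets only good cells.

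Call a level *stranded* if no cell of $\mathcal G$ is within distance 5 of its cell $x$. Such an $x$ belongs to some $E_i$ with $i<J$. Indeed, either $x\in E_0^+$, or an interior cell lies within distance 5 of $x$. That cell must be shaded, and then $x\in E_i^-$ at the scale of the shading animal. Define the *rank* of the level by

$$j=1+\max\{i\le J:x\in E_i\}\in[1,J].$$

Treat the stranded levels in order of increasing rank. For each we find a corridor of scale $j$ and a path from Lemma 4 whose cells are unshaded, interior and not previously used.

Since $x\notin E_j$, all its corridors are interior, and more than $n_j/3$ are unobstructed for both signs. Discard those that contain a cell of $E_{j-1}$ or a cell used by an earlier path of rank $j$. The relevant earlier paths originate in cells of $E_{j-1}$ within $2W_j$ of $x$. Since (a+) and (b±) fail, there are at most $2T_{j-1}^{11}$ such paths, each with $T_j$ cells. The corridors are disjoint, so at most $3T_j^{1.11}<n_j/3$ are discarded. Apply Lemma 4 in a remaining one.

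The resulting path also avoids all paths of lower rank, since those of rank $i+1$ lie in $O_i^+\cup O_i^-$. Suppose that one of its cells were shaded by an animal of scale $i$. That cell would belong to $E_i^-$. For $i\le j-2$ this is excluded by Lemma 4, and for $i=j-1$ by the discarding. For $i\ge j$, the animal would be within $W_j+3T_i\le2W_i$ of $x$. Then $x\in E_i$, contrary to the definition of rank. So the path lies in $\mathcal G$.

Now form the sequence

$$y_t=x+v\varphi(t)+2\mathrm i\,u_{\min(|t|,T_j)}\,v/|v|,\qquad|t|\le T_j+2.$$

Its third differences are bounded by an absolute constant, because $|v|\,|\Delta^3\varphi|\le C$ and $u_t$ has bounded increments. Replace $y_0=x$ by the stranded level, and the other $y_t$ by distinct levels in their cells. Each term moves by at most $\sqrt2$. We obtain a flight with bounded third differences, using at most six levels from each cell of $\mathcal G$.

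These flights use disjoint sets of cells of $\mathcal G$, and they cover all stranded levels. Every other level can be assigned to a cell of $\mathcal G$ within distance 5 of its own. Lemma 2 gives $M_3\le C\ell$ in the original units. Since $M_k\le2^{k-3}M_3$, Theorem 2 follows. ∎

## VI. Comparison

We first compare with first differences. By Sec. III, whp the outermost level has height within 1 of $h_N$. Apply Lemma 2 with $\ell=L^{1/3}$, no flights, and the assignment of Sec. IV D. This gives $M_1\le h_N+O(\ell)$ whp.

Conversely, fix $\delta\in(0,\frac12)$. By Eqs. (8) and (10), the expected number of pairs of levels with $h(z)\ge h_N-1$, $h(a)\ge\delta\sqrt L$ and $|a-z|\le\sqrt L$ is at most $N^{-2\delta^2+o(1)}$. So whp the outermost level is at distance at least $(\frac12-\delta-o(1))\sqrt L$ from all others. Hence

$$M_1/\sqrt{\log N}\longrightarrow\tfrac12\quad\text{in probability}.\tag{25}$$

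The largest bulk nearest-neighbour distance is only about $(4\log N)^{1/4}$ [4,5]. Both $M_1$ and $M_2$ are governed by the edge, though in different ways. For $M_1$, an outermost charge is joined directly to the disc. For $M_2$, its best neighbours have half its height and lie at tangential distance of order $N^{1/4}(\log N)^{-1/4}$. A bound on third differences permits a sharp parabolic turn, which removes the obstruction.

Reference [2] uses linear orderings, with $1\le i\le N-k$. Our upper bounds apply to them, as do Eq. (23) and the lower bound in Eq. (25). The leading order of $M_2$ is also unchanged, because only two levels can be endpoints, while the count $Y$ of Sec. III can have arbitrarily large Poisson mean. The finer statements of Theorem 1 concern cyclic orderings.

Next consider uncorrelated levels, that is, $N$ independent uniform points in the disc of radius $\sqrt N$. Their cell counts are negatively associated [16]. They satisfy Eqs. (8) and (9), and a cell is bad with probability at most $e^{-c\ell^2}$. Section V uses nothing more, so Theorem 2 holds for them too. Since now $\rho_N=N!/(\pi N)^N$ on the disc, the lower bound improves to $\sqrt e-\delta$. Bounded third differences therefore do not require level repulsion.

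We arrive at the following form of level homogenisation: *with probability tending to one, the whole complex Ginibre spectrum can be ordered with third differences bounded independently of $N$, and three is the least order for which this is possible.* We have not determined whether $M_k$ converges for $k\ge3$, or whether the factor $2^k$ in Eq. (6) can be removed.

## References

[1] J. Ginibre, J. Math. Phys. **6**, 440 (1965).

[2] M. M. Duras, J. Opt. B: Quantum Semiclass. Opt. **2**, 287 (2000); arXiv:cond-mat/0211667.

[3] B. Rider, J. Phys. A **36**, 3401 (2003).

[4] P. Lopatto and M. Otto, *Maximum gap in complex Ginibre matrices*, arXiv:2501.04611.

[5] P. Moreillon, *Largest bulk gap of the complex Ginibre ensemble*, arXiv:2608.20101.

[6] E. S. Meckes and M. W. Meckes, *A rate of convergence for the circular law for the complex Ginibre ensemble*, arXiv:1406.1396.

[7] J. Balogh, B. Bollobás, M. Krivelevich, T. Müller and M. Walters, Ann. Appl. Probab. **21**, 1053 (2011); T. Müller, X. Pérez-Giménez and N. Wormald, J. Graph Theory **68**, 299 (2011).

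[8] K. Savla, F. Bullo and E. Frazzoli, *Traveling salesperson problems for a double integrator*, arXiv:cs/0609097.

[9] A. Casteigts, M. Raffinot and J. Schoeters, *VectorTSP: a traveling salesperson problem with Racetrack-like acceleration constraints*, arXiv:2006.03666.

[10] N. Dirr, P. W. Dondl, G. R. Grimmett, A. E. Holroyd and M. Scheutzow, Electron. Commun. Probab. **15**, 14 (2010).

[11] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, *Zeros of Gaussian Analytic Functions and Determinantal Point Processes* (AMS, 2009), Ch. 4.

[12] T. Shirai and Y. Takahashi, J. Funct. Anal. **205**, 414 (2003), Theorem 1.7.

[13] R. Lyons, *Determinantal probability: basic properties and conjectures*, Proc. ICM 2014, Secs. 2–3; arXiv:1406.2707.

[14] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. (Wiley, 1971), Sec. XVI.7.

[15] R. L. Wilder, *Topology of Manifolds* (AMS, 1949), Ch. II.

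[16] K. Joag-Dev and F. Proschan, Ann. Statist. **11**, 286 (1983).
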